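# Unbiased Bin-wise Consistent Weighted Sampling: log\* K ± O(1) Bins Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## A The Question Left by Double-CWS

In this paper, the data are nonzero vectors $S,T\in[0,\infty)^D$, compared by the weighted Jaccard similarity
$$J(S,T)=\frac{|S\wedge T|}{|S\vee T|},\qquad |S|=\sum_iS_i .$$
Suppose the coordinates are split at random into $K\ge2$ bins. For binary data, densified one permutation hashing [10, 11] reads a single bin per hash and collides with probability exactly $J$.

Li, Li and Zhang [10] gave two versions for weighted data. Bin-wise consistent weighted sampling (BCWS) runs consistent weighted sampling (CWS) inside one bin. Double-CWS first selects that bin by running CWS on the bin totals. Both are biased. For example, let $S=(A,1,\dots,1)$ and $T=(1,\dots,1)$, with bins of equal size. Then $J\to0$ as $A\to\infty$, while BCWS collides with probability at least $1-1/K$. The original CWS is unbiased, but it reads every bin.

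This raises a question: **given the bin totals, how many bins must an unbiased hash open?** Totals are easy to maintain under additions and deletions. If a vector is sharded over $K$ servers, we are asking how many servers one hash must contact.

**The model.** Coordinate $i$ lies in bin $\kappa_i$. With *hashed bins*, the $\kappa_i$ are independent and uniform. With *permuted bins*, as in [10], they form a uniformly random partition into equal parts.

A *bin-wise sampler* has a random seed, which includes $\kappa$ and is shared by all vectors. It receives the totals $W_k=\sum_{i:\kappa_i=k}S_i$, adaptively *opens* bins to see their entries, and outputs an arbitrary value $h(S)$. It is *unbiased* if $P[h(S)=h(T)]=J(S,T)$ for all $S,T$. Its *cost* is the supremum over $S$ of the expected number of bins opened.

Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(q+1)=2^{\mathrm{tow}(q)}$, and $\log^*K=\min\{q:\mathrm{tow}(q)\ge K\}$. All $O(\cdot)$ constants are absolute.

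**The answer.** For either kind of bins and $D\ge K^2$, the optimal cost of an unbiased bin-wise sampler is
$$\log^*K\pm O(1)$$
(Theorems 2 and 4). Thus the bias can be removed for all weights at a nearly constant cost, although no constant suffices. With hashed bins, $M$ of our hashes sharing one partition estimate $J$ with mean square error at most $J(1-J)/M+16/K$ (Theorem 3).

## B Existing Algorithms for Weighted Sampling

CWS is due to Manasse, McSherry and Talwar [13], and Ioffe [9] gave the form in common use. The faster methods that followed leave our question open, for three different reasons.

Firstly, some are biased. The reduction of Haeupler, Manasse and Talwar [7] has a small nonzero bias. The bias bound for BCWS in [10] needs the weights to be evenly spread.

Secondly, the exact rejection sampler of Shrivastava [15] needs coordinate-wise upper bounds, and its number of probes grows as the data get sparser.

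Lastly, BagMinHash [5] and DartMinHash [3] are exact and fast on large batches of hashes, but they visit every nonzero entry. We count the bins read for one hash, and do not claim to improve their batch running time.

We borrow several ideas. The view of CWS as a Poisson process of "darts" appears in [3, 5]. Pruning a search with bounds on unseen scores is the principle of the threshold algorithm [6], A\* sampling [12] and lazy Gumbel sampling [14]. Lemma 3 is a weighted analogue of Broder and Mitzenmacher's result [2] that exact Jaccard hashes behave like minwise hashes [1].

## C Slotted CWS: An Unbiased Alternative to Double-CWS

We let a coordinate's bin supply part of the randomness in its CWS variables. Each coordinate still has the correct distribution. However, coordinates in one bin now have similar variables, so most bins can be ruled out from their totals.

### C.1 Staircases

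A *staircase* is a locally finite partition of $(0,\infty)$ into steps $[y,z)$, with positive heights that strictly decrease from left to right. Write $[y(w),z(w))$ for the step containing $w$, and $a(w)$ for its height. A random staircase is *exact* if, for every $w$, the variables $y(w)$ and $a(w)$ are independent, $y(w)$ is uniform on $(0,w]$, and $a(w)$ is exponential with rate $w$.

Give the coordinates independent exact staircases and set
$$h(S)=(i,y_i(S_i)),\qquad i=\arg\min_{i':S_{i'}>0}a_{i'}(S_{i'}).\tag{1}$$
We call $i$ the *winner*. The point $h(S\vee T)=(i,y)$ is uniform under the graph of $S\vee T$, and $h(S)=h(T)$ exactly when $y\le S_i\wedge T_i$. Hence (1) is unbiased. This is the usual argument for CWS [9, 13].

*Ioffe's staircase* uses independent $r,c\sim\mathrm{Gamma}(2,1)$ and $\beta\sim\mathrm{Unif}(0,1)$. Its steps are $[e^{r(t-\beta)},e^{r(t+1-\beta)})$ for $t\in\mathbb Z$, and the step $[y,z)$ has height $c/z$. It is exact [9].

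### C.2 The Algorithm

A *layout* is a joint distribution of an exact staircase and a uniform point $u$ on the circle $\mathbb R/\mathbb Z$. It comes with a set $\mathcal S_u$ of staircases that carries the conditional distribution given $u$. Define
$$\Gamma(w,a)=\{u:\text{ some staircase in }\mathcal S_u\text{ has }a(w)\le a\}.$$

For hashed bins, the seed is drawn as follows.

1. Cut the circle into $K$ equal arcs, called *slots*, starting at a uniform point $\xi$.
2. Assign bin $k$ to slot $\sigma(k)$, where $\sigma$ is a uniform permutation.
3. Independently for each $i$, draw $u_i$ uniformly from slot $\sigma(\kappa_i)$, and then draw staircase $i$ given $u_i$.

Given $\xi$ and $\sigma$, the $u_i$ are independent and uniform, because the $\kappa_i$ are.

For permuted bins, draw $D$ independent uniform points. Starting from a random one, divide them in cyclic order into $K$ equal groups. A slot runs from the first point of a group to the first point of the next. Hand the points of slot $\sigma(k)$ to the coordinates of bin $k$ in random order. The overall assignment is a uniform bijection, so the $u_i$ are again independent and uniform.

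In both cases the staircases are independent and exact. The *floor* of slot $\ell$ is
$$\underline a_\ell(w)=\inf\{a:\ \Gamma(w,a)\text{ meets slot }\ell\}.$$

**Algorithm 1: Slotted CWS**

```
Input: bin totals W[1..K] and the seed
best = infinity
for non-empty bins k, in increasing order of floor[sigma(k)](W[k]) do
    if floor[sigma(k)](W[k]) > best then break
    open bin k
    for each i in bin k with S[i] > 0 do
        if a_i(S[i]) < best then
            best = a_i(S[i]);  hash = (i, y_i(S[i]))
Output: hash
```

Every nonzero entry of bin $k$ satisfies $a_i(S_i)\ge a_i(W_k)\ge\underline a_{\sigma(k)}(W_k)$. Algorithm 1 therefore computes (1), and it is unbiased for every layout. Like double-CWS, it scans all $K$ totals.

### C.3 Two Layouts

The *sorted layout* takes Ioffe's staircase and lets $u$ be the quantile of $\theta=ce^{-r}$. The floor of a slot is the smallest $\theta$ in that slot, divided by $w$.

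**Theorem 1.** *For either kind of bins, Slotted CWS with the sorted layout is unbiased and has cost $O(\log K)$.*

Ioffe's staircases have different periods $e^r$, so two that look alike near one weight drift apart at other weights. To go below $\log K$, we give almost all coordinates the same period.

Fix $Q\ge2$ and let $\lambda=Q/(Q-1)$. Take a Poisson process of intensity $\lambda$ on $[1,Q)\times(0,\infty)$, and add all images of its points under $(y,a)\mapsto(Q^ty,Q^{-t}a)$, $t\in\mathbb Z$. In the *periodic staircase*, $a(w)$ is the lowest height of a point with $y\le w$.

The *mixed staircase* keeps the periodic one if all its steps satisfy $z<Qy$ and an independent coin with success probability $1/\lambda$ succeeds. Otherwise it *falls back* to an independent Ioffe staircase conditioned on $r\ge\ln Q$.

**Lemma 1.** *The mixed staircase is exact, and it falls back with probability $(1+\ln Q)/Q$.*

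**Theorem 2.** *For every $K$, there is a layout of a mixed staircase with which Slotted CWS is unbiased and has cost at most $\log^*K+O(1)$, for either kind of bins.*

The additive constant in our proof is very large. Theorem 2 identifies the optimal growth, while Theorem 1 is the version suited to realistic $K$.

### C.4 Variance

Let $h_1,\dots,h_M$ share the partition $\kappa$, with the rest of each seed drawn afresh. Let $\hat J=\frac1M\sum_j\mathbf 1\{h_j(S)=h_j(T)\}$.

**Theorem 3.** *For hashed bins, any layout, and all $S,T,M$,*
$$\mathbb E[\hat J]=J,\qquad Var(\hat J)\le\frac{J(1-J)}M+\frac{16}K .$$

## D A Matching Lower Bound

**Theorem 4.** *Let $D\ge K^2$. For either kind of bins, every unbiased bin-wise sampler has cost at least $\log^*K-O(1)$, even if it only has to handle integer vectors.*

The theorem assumes nothing about the form of the hash. In particular, for large $K$, no rule for choosing and hashing a single bin can remove the bias of double-CWS.

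Informally, unbiasedness forces some coordinates to remain possible winners over $s$ successive doublings of the weights. At each scale they fill about a $2^{-s}$ fraction of a bin. One bin can therefore serve them for only about $2^s$ scales, and coordinates that last much longer need another bin. Iterating $s\mapsto2^s$ gives $\log^*K$ bins.

Both the random partition and the totals are essential.

**Theorem 5.** *(a) If the partition is fixed, with bins of size $d$, every unbiased bin-wise sampler has cost at least $K(d-1)/(K+d-1)$.*

*(b) An unbiased sampler that is told only which bins are empty opens every non-empty bin almost surely.*

These lower bounds concern exact unbiasedness. We do not determine the optimal cost when a small bias is allowed.

## E Proofs of Theorems

### E.1 Proof of Lemma 1

*Proof.* Fix $w$, and write $(y,z,a)$ for the step containing it.

**Ioffe's staircase.** Given $r$, the variable $\ln(w/y)$ is uniform on $[0,r)$. So $\ln(w/y)$ and $\ln(z/w)$ are independent standard exponentials, and $(y,z)$ has density $z^{-2}$ on $0<y\le w<z$. Given $(y,z)$, the height $c/z$ has density $z^2ae^{-az}$. The joint density is
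$$ae^{-az},\qquad 0<y\le w<z,\ a>0.\tag{2}$$
Integrating over $z$ gives $e^{-aw}$, which is exactness.

**The periodic staircase.** The map $(y,a)\mapsto(Qy,a/Q)$ preserves area. Hence the points with $y\in(w/Q,w]$ form a Poisson process of intensity $\lambda$. Every point further left has a lower image in this strip, so $(y,a)$ is the lowest point of the strip. Its density is
$$\lambda e^{-\lambda(1-1/Q)wa}=\lambda e^{-aw}.$$

Given $(y,a)$, the other points of the strip form a Poisson process above height $a$. Their images in $(w,Qw]$ that lie below height $a$ occur at horizontal rate $\lambda(a-a/Q)=a$. The point $(y,a)$ itself has a lower image at $Qy$. Therefore $z=\min(Qy,w+E)$, with $E$ exponential of rate $a$. On $\{z<Qy\}$, the density of $(y,z,a)$ is $\lambda ae^{-az}$.

**The mixture.** A step with $z=Qy$ and its images tile the axis. So all steps satisfy $z<Qy$ exactly when the step at $w$ does. After the coin toss, the retained outcomes contribute precisely the part of (2) with $z<Qy$. This is the part that Ioffe's staircase contributes on $\{r<\ln Q\}$. The fallback thus has probability $P[r\ge\ln Q]=(1+\ln Q)/Q$, and it supplies the rest of (2). □

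### E.2 Proof of Theorem 1

Write $\|X\|=(\mathbb E X^2)^{1/2}$. The number $Y$ of slot endpoints in a fixed arc of length $\eta$ satisfies
$$\|Y\|\le K\eta+\sqrt{2K\eta}.\tag{3}$$
Indeed, for hashed bins, $Y$ is $K\eta$ rounded without bias to an adjacent integer. For permuted bins, it is $ZK/D$ rounded in the same way, where $Z\sim\mathrm{Bin}(D,\eta)$. In both cases $\mathbb EY^2\le(K\eta)^2+2K\eta$. The arc meets at most $1+Y$ slots, and
$$\|1+Y\|\le2+2K\eta.\tag{4}$$

The next lemma serves for both layouts.

**Lemma 2.** *Suppose each $w>0$ is given at most $R$ fixed points of the circle, called its anchors. Let $X(w,a)$ count the slots that meet $\Gamma(w,a)$ and contain no anchor of $w$. If $\gamma\ge1$ and $\|X(w,a)\|\le\gamma(1+Kwa)$ for all $w,a$, then Algorithm 1 has cost at most $R+O(\gamma)$.*

*Proof.* The partition, the slots and $\sigma$ are independent. A non-empty bin $k$ receives a slot containing an anchor of $W_k$ with probability at most $R/K$. Such bins contribute at most $R$ to the cost.

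Let $N(a)$ count the other non-empty bins $k$ whose slot meets $\Gamma(W_k,a)$. Given the partition and the slots, its mean is $\mu=\frac1K\sum_{k:W_k>0}X(W_k,a)$. Its conditional second moment is at most $\mu+2\mu^2$, since $K(K-1)\ge K^2/2$. With $W=|S|$, Minkowski's inequality gives $\|\mu\|\le\gamma(1+Wa)$. Hence
$$\|N(a)\|\le1+2\gamma(1+Wa).$$

The winning height $a^*$ is exponential with rate $W$. The winning bin has floor at most $a^*$, so it is opened before any bin whose floor exceeds $a^*$. Those bins are therefore never opened. By Cauchy–Schwarz, the remaining cost is at most
$$\sum_{j\ge1}\mathbb E\Big[N\Big(\frac jW\Big)\mathbf 1\Big\{a^*\ge\frac{j-1}W\Big\}\Big]\le\sum_{j\ge1}\big(1+2\gamma(1+j)\big)e^{-(j-1)/2}=O(\gamma).\qquad\square$$

*Proof of Theorem 1.* Let $\Phi$ be the distribution function of $\theta$. Since $a(w)=\theta/y(w)\ge\theta/w$, we have $\Gamma(w,a)\subseteq[0,\Phi(wa)]$.

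Write $e^{-r}=U_1U_2$ with independent uniforms. Then $cU_1$ is a standard exponential, so for $x\le1$,
$$\Phi(x)\le\int_0^1\min(1,x/u)\,du=x\big(1+\ln(1/x)\big).$$
It follows that $K\Phi(x)\le(1+\ln K)(1+Kx)$ for all $x>0$. By (4), Lemma 2 applies with $R=0$ and $\gamma=O(\log K)$. □

### E.3 Proof of Theorem 2

*Proof.* Let $n=\lceil\log_2K\rceil$, $m=2n$ and $Q=2^m$.

**Depths.** In the periodic point process, let $b_j$ be the lowest height with $y\in[2^j,2^{j+1})$. Put
$$V_j=1-e^{-\lambda2^jb_j},\qquad d_j=\lfloor\log_2(1/V_j)\rfloor .$$
The *depths* $d_j$ depend only on $j$ modulo $m$, and they are independent over one period. Each $V_j$ is uniform, so $P[d_j\ge p]=2^{-p}$ for integers $p\ge0$.

**Types.** Call an outcome *wild* if any of the following holds:

- it falls back;
- $\sum_{j\in\mathbb Z_m}d_j>3m$;
- two distinct residues have depth at least $3n/4$.

Since $\mathbb E2^{d_j/2}<2$, the second event has probability at most $2^m2^{-3m/2}=2^{-n}$. The third has probability at most $m^22^{-3n/2}$. With Lemma 1, we get $P[\text{wild}]=O(1/K)$.

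The wild outcomes form one type. Any other outcome has type $(j^*,d^*,\Lambda)$. Here $d^*$ is the largest depth, $j^*$ is the first residue attaining it, and $\Lambda=(\lfloor d_j/300\rfloor)_{j\in\mathbb Z_m}$.

The entries of $\Lambda$ sum to at most $m/100$, so the number of possible $\Lambda$ is at most
$$\binom{m+\lfloor m/100\rfloor}{m}\le(101e)^{m/100}\le2^{n/5}.$$
Since $d^*\le6n$, there are $O(2^{n/4})$ types.

**Classes.** Let $s_1=8$ and $s_{q+1}=2^{s_q/2}$. A non-wild type has class $0$ if $d^*<n+8$. It has class $q\ge1$ if $n+s_q\le d^*<n+s_{q+1}$. Let $R$ count the indices $q\ge1$ with $s_q\le5n$, so that only classes $0,\dots,R$ occur. By induction $s_q\ge4\,\mathrm{tow}(q)$, and $5n/4\le K$. Hence $R\le\log^*K$.

**The layout.** Give each type an arc whose length is its probability. For $u$ in that arc, draw the outcome conditionally on the type. Let $\mathcal S_u$ consist of the staircases that the type can produce.

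Place the wild arc first. Order the other arcs lexicographically by class, $j^*$, $d^*$ and $\Lambda$, listing the residues $j^*$ as
$$0,\ 1,\ m-1,\ 2,\ m-2,\ \dots$$
Cyclic neighbors are at most two places apart in this list. So any $L$ cyclically consecutive residues lie within $2L$ consecutive places.

The types of class $q$ with $j^*\equiv j$ form an arc, which we call *block* $(q,j)$. An empty block is regarded as a single point. For $q\ge1$, the block has length at most
$$P[d_j\ge n+s_q]\le2^{-s_q}/K.$$
For $w\in[2^j,2^{j+1})$, the anchors of $w$ are the starting points of blocks $(1,j),\dots,(R,j)$.

**Covering $\Gamma(w,a)$.** Fix $w\in[2^j,2^{j+1})$ and $a>0$. Put
$$p=\min\Big\{n,\Big\lfloor\log_2\frac1{2wa}\Big\rfloor\Big\},\qquad\tau=2^{n-p},$$
so that $1\le\tau\le1+8Kwa$. By Lemma 2, it suffices to show that $\|X(w,a)\|=O(\tau)$. The wild arc contributes $O(1)$, by (4).

If a non-wild outcome has $a(w)\le a$, then $b_{j-s}\le a$ for some $s\ge0$. As $\lambda\le2$, this gives $V_{j-s}\le2^{1-s}wa\le2^{-p-s}$. Therefore
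$$d_{j-s}\ge p+s\quad\text{for some }s\ge0.\tag{5}$$

*Case 1: $p<3n/4$.* Suppose one outcome of a non-wild type satisfies (5). All outcomes of that type share $\Lambda$, so they all satisfy (5) with $p-300$ in place of $p$. The arcs of these types have total length at most $2^{301-p}=O(\tau/K)$. Their number is $O(2^{n/4})=O(\tau)$. By (4), they contribute $O(\tau)$.

*Case 2: $p\ge3n/4$.* A non-wild outcome has at most one residue of depth at least $3n/4$. So (5) forces $j^*\equiv j-s$ and $d^*\ge p+s$.

In class $0$, this requires $s<8+\log_2\tau$. For each such $s$, the types concerned form one arc, of length at most $2^{-p-s}\le2^{-s}\tau/K$. By (4), these arcs contribute $O(\tau)$ in total.

In class $q\ge1$, it requires $s<s_{q+1}+\log_2\tau\le\tau s_{q+1}$. The types concerned lie within $2\tau s_{q+1}$ consecutive blocks of class $q$, including block $(q,j)$. They are thus covered by one closed arc that contains an anchor, with length $\eta_q$ satisfying
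$$K\eta_q\le2\tau s_{q+1}2^{-s_q}=2\tau\,2^{-s_q/2}.$$
Apart from the anchor's slot, this arc meets at most as many slots as it contains slot endpoints. By (3), the classes $q\ge1$ contribute at most
$$\sum_{q\ge1}\big(K\eta_q+\sqrt{2K\eta_q}\big)=O(\tau).$$

Lemma 2 now applies with $R\le\log^*K$ and $\gamma=O(1)$. □

### E.4 Proof of Theorem 3

*Proof.* Let $J_\kappa=P[h(S)=h(T)\mid\kappa]$. We know that $\mathbb EJ_\kappa=J$. The hashes are independent given $\kappa$, so
$$Var(\hat J)=\frac{J(1-J)}M+\Big(1-\frac1M\Big)Var(J_\kappa).$$
Below, all coordinates belong to the support of $S\vee T$, and heights and winners refer to that vector. The collision indicator is determined by the winner and its staircase.

Let $\kappa'$ be $\kappa$ with $\kappa_i$ replaced by an independent copy $\kappa_i'$, and let $\Delta_i=J_\kappa-J_{\kappa'}$. The Efron–Stein inequality [4, 16] states that $Var(J_\kappa)\le\frac12\sum_i\mathbb E\Delta_i^2$. Write $\pi_v$ and $\pi'_v$ for the probability that $v$ wins, given $\kappa$ and given $\kappa'$ respectively.

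**Two couplings.** First use the same $\xi$ and $\sigma$ for both partitions. Only staircase $i$ needs to change, so $|\Delta_i|\le\pi_i+\pi_i'$.

Alternatively, exchange the slots of bins $\kappa_i$ and $\kappa_i'$ when passing to $\kappa'$. Now $i$ keeps its staircase, and only the other members of those two bins change theirs. The collision indicators agree unless one of those members wins in one of the runs. Multiplying the two bounds gives
$$\Delta_i^2\le\sum_{v\ne i}(\pi_i+\pi_i')(\pi_v+\pi_v')\big(\mathbf 1\{\kappa_v=\kappa_i\}+\mathbf 1\{\kappa_v=\kappa'_i\}\big).\tag{6}$$

**Bounding one term.** Each summand of (6) expands into eight products. Fix one, and let $G$ be the event in its indicator, so $P[G]=1/K$. Run two hashes, independent given $(\kappa,\kappa')$, on the partitions that this product specifies. The expectation of the product is the probability that $G$ holds, $i$ wins the first run and $v$ wins the second.

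Let $H$ be the height of $i$ in the first run and $H'$ the height of $v$ in the second. Let $\alpha_1,\alpha_2$ be the lowest heights outside $\{i,v\}$ in the two runs, with an empty minimum equal to $\infty$. The event implies $H,H'\le\max(\alpha_1,\alpha_2)$. So its probability is at most
$$\sum_{t=1}^2P[G,\ H\le\alpha_t,\ H'\le\alpha_t].$$

Condition on both pairs $(\xi,\sigma)$ and on all variables attached to $i$ and $v$. Within either run, the other staircases remain independent and exact. So each $\alpha_t$ is independent of $(\mathbf 1_G,H,H')$. Moreover, given the partitions, $H$ and $H'$ are independent with their usual exponential laws, because each run has its own uniform $\xi$.

The sum therefore equals $2p_{iv}/K$, where $p_{iv}$ is the probability that $i$ and $v$ have the two lowest heights in ordinary CWS. The $p_{iv}$ sum to at most $2$ over ordered pairs. Hence
$$Var(J_\kappa)\le\frac12\cdot8\cdot\frac2K\cdot2=\frac{16}K.\qquad\square$$

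### E.5 Proof of Theorem 4

All vectors in this subsection are nonzero with nonnegative integer entries, and $e_i$ is the $i$-th unit vector. For $x$ and $C$ with disjoint supports, write $x\prec C$ if $h(x+C)=h(x)$.

**Lemma 3.** *For an unbiased bin-wise sampler, the following hold almost surely for all such vectors simultaneously.*

*(i) Vectors with disjoint supports have different hashes.*

*(ii) $h(S\vee T)\in\{h(S),h(T)\}$.*

*(iii) If $x\prec C$, $x'\ge x$ and $C'\le C$, where $x'$ and $C$ have disjoint supports, then $x'\prec C'$.*

*(iv) If $we_i\prec C$ and the total of $C$ in bin $\kappa_i$ is at least $w$, then the sampler opens that bin on input $C$.*

*Proof.* There are countably many vectors, so we may treat each pair separately. Part (i) is the case $J=0$.

For (ii), the events $h(S\vee T)=h(S)$ and $h(S\vee T)=h(T)$ together imply $h(S)=h(T)$. Their union thus has probability at least $(|S|+|T|-|S\wedge T|)/|S\vee T|=1$. In particular, for disjoint supports, exactly one of $x\prec C$ and $C\prec x$ holds.

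For (iii), note that $x'+C=(x+C)\vee x'$. Its hash is $h(x)$ or $h(x')$, and neither equals $h(C)$. So $x'\prec C$. If $C'\prec x'$ held, the same argument would give $C\prec x'$, a contradiction.

For (iv), let $W\ge w$ be the total of the bin, and suppose the bin is not opened. Replace its contents by $We_i$ to obtain a vector $C''$. The sampler sees no difference, so $h(C'')=h(C)$. Since $C\vee C''=C+We_i$, part (ii) gives $C\prec We_i$. This contradicts (iii). □

*Proof of Theorem 4.* We may assume that $K$ is large. Let $t$ be the cost of the sampler.

**Test vectors.** Put $g=\lceil12\ln K\rceil$ and $m=\lfloor\log_2\log_2K\rfloor$. Fix a set $F$ of $2Kg\le D/2$ coordinates. For *scales* $j=1,\dots,m$ and coordinates $i\notin F$, let
$$C_j=2^j\mathbf 1_F,\qquad x_{i,j}=2^jg\,e_i,\qquad\text{so that }|C_j|=2K|x_{i,j}|.$$

Let $\mathcal B$ be the event that every bin has at most $2D/K$ coordinates and at least $g$ members of $F$. A binomial or hypergeometric variable $Z$ with mean $\mu$ satisfies $P[Z\le\mu/2]\le e^{-\mu/8}$ and $P[Z\ge2\mu]\le e^{-\mu/3}$ [8]. Hence $P[\mathcal B^c]\le2K^{-2}$.

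Call $i\notin F$ *alive at $j$* if $x_{i,j}\prec C_j$. By Lemma 3(iv), on $\mathcal B$ the input $C_j$ forces open every bin that contains a coordinate alive at $j$.

**A coordinate is alive at few scales.** Let $j\le j'$, and abbreviate $x=x_{i,j}$, $x'=x_{i,j'}$, $C=C_j$, $C'=C_{j'}$. Suppose $i$ is alive at both scales.

If $h(x)=h(x')$, then $h(x'+C')=h(x)$. This event has probability $|x|/(|x'|+|C'|)\le2^{j-j'}/(2K)$.

Otherwise, $h(x+C)=h(x)$ holds while $h(x+C)=h(x')$ fails. By Lemma 3(i) and (ii), the second equality implies the first. So this event has probability
$$\frac{|x|}{|x|+|C|}-\frac{|x|}{|x'|+|C|}\le\frac{|x||x'|}{|C|^2}=\frac{2^{j'-j}}{4K^2}.$$

Let $n_i$ count the scales at which $i$ is alive. Summing over pairs of scales,
$$\mathbb En_i^2\le\frac{3m}{2K}+\frac{m^22^m}{4K^2}\le\frac{2m}K.\tag{7}$$

**Many coordinates stay alive for $s$ scales.** For $j+s\le m$, let $Z_{j,s}$ count the $i\notin F$ with $x_{i,j}\prec C_{j+s}$. By Lemma 3(iii), each of them is alive at all of $j,\dots,j+s$.

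Put $z_s=4^{-s}D/K$, which is at least $1$ because $4^m\le K$. Form a set $A$ by including each $i\notin F$ with probability $p=1/(2z_s)$, independently of everything else.

If no member of $A$ is counted by $Z_{j,s}$, then $h(C_{j+s}+x_{i,j})=h(C_{j+s})$ for all $i\in A$. Repeated use of Lemma 3(ii) then gives
$$h\Big(C_{j+s}+\sum_{i\in A}x_{i,j}\Big)=h(C_{j+s}).$$
Given $A$, this has probability $N/(N+|A|)$, where $N=2^{s+1}K$. Since $|A|$ is binomial with at least $D/2$ trials,
$$\mathbb E(1-p)^{Z_{j,s}}\le N\,\mathbb E\frac1{1+|A|}\le\frac{2N}{pD}=8\cdot2^{-s}.$$
As $(1-p)^{z_s}\ge1/2$, we obtain
$$P[Z_{j,s}\le z_s]\le16\cdot2^{-s}.\tag{8}$$

**Runs.** A *run* of a bin is a maximal interval of scales at each of which the bin contains an alive coordinate. Let $L_1=1$ and $L_{q+1}=2^{6L_q}$, and let $R$ be the largest index with $L_R\le m$. A run has *class* $q$ if its length lies in $[L_q,L_{q+1})$. Define
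$$t_q=\frac1m\,\mathbb E\big[\mathbf 1_{\mathcal B}\cdot(\text{total length of all runs of class }q)\big].$$
Averaging the cost over the inputs $C_1,\dots,C_m$ gives
$$t\ge\sum_{q=1}^Rt_q.\tag{9}$$

**Each class costs about one bin.** Fix $q\le R$ and put $s=L_q$. Call a bin *long* if it has a run of class greater than $q$. Counting only on $\mathcal B$, the expected number of long bins is at most $m\rho_q$, where
$$\rho_q=\sum_{q<q'\le R}t_{q'}/L_{q'}.$$
Let $Y=\mathbf 1_{\mathcal B}\sum n_i$, with the sum over all $i\notin F$ in long bins. On $\mathcal B$, a bin has at most $2D/K$ coordinates. Cauchy–Schwarz and (7) give
$$\mathbb EY\le\sqrt{\frac{2mD}K}\cdot\sqrt{\frac{2D}K\,m\rho_q}=\frac{2mD}K\sqrt{\rho_q}.\tag{10}$$

Suppose $\mathcal B$ holds, $j\le m-s$ and $Z_{j,s}>z_s$. Every coordinate counted by $Z_{j,s}$ lies in a bin with a run through $j$ of class at least $q$. So either $j$ belongs to a run of class $q$, or more than $z_s$ coordinates in long bins are alive at $j$. The second alternative occurs for at most $Y/z_s$ scales.

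Counting scales and taking expectations, we obtain from (8) and (10)
$$1-\frac sm\le2K^{-2}+16\cdot2^{-s}+t_q+2\cdot4^s\sqrt{\rho_q}.$$
Since $2\cdot4^s\sqrt{\rho_q}\le2^{-s}+2^{5s}\rho_q$, it follows that
$$(1-t_q)_+\le\frac{L_q}m+2K^{-2}+17\cdot2^{-L_q}+2^{5L_q}\rho_q.\tag{11}$$

**Summing over classes.** The first three terms on the right of (11) sum to $O(1)$ over $q\le R$. In the sum of the last terms, $t_1$ does not appear, and for $q\ge2$ the coefficient of $t_q$ is
$$\epsilon_q=\frac1{L_q}\sum_{q'<q}2^{5L_{q'}}\le2^{1-L_{q-1}}\le1 .$$
These coefficients have a bounded sum, and $\epsilon_qt_q\le\epsilon_q+(t_q-1)_+$. Therefore
$$\sum_{q\le R}(1-t_q)_+\le O(1)+\sum_{q\le R}(t_q-1)_+ .$$
This says that $\sum_qt_q\ge R-O(1)$.

Finally, induction gives $12L_q\le\mathrm{tow}(q+2)$. Hence
$$\log_2\log_2K<m+1\le L_{R+1}\le\mathrm{tow}(R+3),$$
so $R\ge\log^*K-5$. With (9), we conclude that $t\ge\log^*K-O(1)$. □

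### E.6 Proof of Theorem 5

*Proof.* **(a)** Lemma 3 does not use the distribution of the partition. Let $C$ have a single entry $1$ in each bin, and let $x$ be the indicator of the other $d-1$ coordinates of bin $k$. If bin $k$ is not opened on $C$, Lemma 3(iv) and (ii) give $h(C+x)=h(C)$. This has probability $K/(K+d-1)$. So each bin is opened with probability at least $(d-1)/(K+d-1)$.

**(b)** If a non-empty bin is not opened on $S$, then $h(S+Ae_i)=h(S)$ for some $i$ in the support of $S$ and every $A>0$. For each $A$, this has probability at most $D|S|/(|S|+A)$. Let $A\to\infty$. □
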